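\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\f}{\mathbf f}
\newcommand{\I}{\mathcal I}
\newcommand{\Reg}{\mathcal E}

\begin{document}

\begin{center}
\large\textbf{Blinding with Exponentially Many Features:\\ Consistency and the Minimax Rate for Functional Classification}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
The blinding procedure of Fraiman, Gimenez and Svarc chooses, among $p$ features of a random curve, at most $d$ that best reproduce a given classification. Those authors proved consistency for fixed $p$ and left open the case $p\to\infty$. We settle this case for fixed $d$. Under uniform regularity and margin conditions, which for fixed $p$ follow from the original hypotheses, nearest neighbor blinding is strongly consistent if $\log p=o(n)$, and this range cannot be enlarged. With H\"older exponent $\beta\le1$ and margin exponent $\alpha$, its regret is at most a constant times
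$$\Big(\frac{\log p}{n}\Big)^{1/2}+\Big(\frac{\log p}{n}\Big)^{\alpha/(2+\alpha)}+n^{-\alpha/(2+\alpha+d/\beta)},$$
and we prove a matching minimax lower bound. Without uniform regularity no procedure is consistent, however slowly $p$ diverges. For principal components and linear regression, in contrast, no regularity is needed.

\medskip
\noindent\textit{\textbf{Keywords:} Feature Selection, Classification, Nearest Neighbors, Minimax Rates.}

\noindent\textit{\textbf{MSC[2020]} 62H30, 62R10, 62C20.}

\section{Introduction}

A rule that classifies or clusters curves usually depends on the whole trajectory, which makes it hard to interpret. It is then useful to find a few features, such as point values, local averages or occupation times, that account for its output. The list of candidates grows with the resolution of the recordings, and it is often longer than the sample.

Fraiman, Justel and Svarc \cite{FJS} introduced \textit{blinding} for multivariate partitions. Each observation is replaced by its conditional expectation given some variables, and one counts how often its label changes. Gimenez and Giussani \cite{GG} treated principal components. Fraiman, Gimenez and Svarc \cite{FGS} carried the method over to functional data. Their Theorem 1 states that the selected subset is eventually optimal. It assumes a fixed number $p$ of features, a consistent estimate of the conditional expectation and a law with full support, and it gives no rate. They pose the extension to $p\to\infty$ as a problem, and point to a Besicovitch condition as an ingredient.

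A diverging number of variables has been handled for other nonparametric criteria. Ferraty and Hall \cite{FH} study variable selection in nonparametric regression. Azadkia and Chatterjee \cite{AC} and Chatterjee, Niu and Bhattacharya \cite{CNB} obtain exponential error bounds for nearest neighbor screening. These criteria are quadratic, and their population values can only improve when information is added. The blinding criterion for classification is discontinuous in the conditional expectation, and more information can make it worse. It is closer to the integrals over level sets studied by Chen and Gao \cite{CG} and Munch and Gerds \cite{MG}, who consider a single real valued regression function. Margin conditions are standard for plug-in and nearest neighbor classifiers \cite{AT,CD}. In particular, the exponent $2+\alpha+d/\beta$ appears in the excess risk rates of Audibert and Tsybakov \cite{AT}. We know of no earlier rate or lower bound for the blinding criterion in classification.

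We obtain four results on this criterion. Theorem \ref{cons} extends consistency to the exact range $\log p=o(n)$. Theorems \ref{upper} and \ref{lower} determine the minimax regret up to constants, and show that nearest neighbor blinding attains it. The number of features does not affect the nonparametric term. For $\alpha<2$, however, it costs more than the familiar $\sqrt{\log p/n}$. Theorem \ref{imp} shows that regularity of each regression function separately is not enough for any procedure.

Section 2 fixes the notation and Section 3 states these results. Section 4 gives a complement on principal components and regression. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

\section{Main Definitions and notation}

Let $X,X_1,X_2,\dots$ be iid random elements of $\mathcal H=L^2[0,1]$ with $E\|X\|<\infty$. A \textit{dictionary} is a finite or infinite list $f_1,f_2,\dots$ of Borel functions from $\mathcal H$ to $\mathbb R$. Fix $d\ge1$. Let $\I(p)$ be the family of nonempty subsets of $\{1,\dots,p\}$ with at most $d$ elements, so that $\#\I(p)\le p^d$. Let $\I$ be the corresponding family for the whole dictionary. For $I\in\I$ put $\f(I)=(f_i(X))_{i\in I}$. The \textit{blinded process} is
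$$Z(I)=E(X\mid\f(I))=\eta_I(\f(I)).$$

For a given $I$ write $U_j=(f_i(X_j))_{i\in I}$ and $Z_j=\eta_I(U_j)$. Let $1\le r\le n$. Let $R_j$ be the smallest radius for which $C_j=\{i\le n:|U_i-U_j|\le R_j\}$ has at least $r$ elements, where $|\cdot|$ is the Euclidean norm. The blinded sample is
$$\hat X_j(I)=\frac1{\#C_j}\sum_{i\in C_j}X_i .$$
This is the nearest neighbor estimate of \cite{FGS}, with all tied points included. The features may therefore have atoms.

Given a criterion $h$ and its empirical version $h_n$, let $I_n$ minimize $h_n$ over $\I(p)$. A \textit{selector} is any measurable function $\hat I$ of $X_1,\dots,X_n$ with values in $\I(p)$. The \textit{regret} of a subset is
$$\Reg_p(I)=h(I)-\min_{J\in\I(p)}h(J).$$
Note that $\Reg_p(I_n)\le2\max_{I\in\I(p)}|h_n(I)-h(I)|$. In the consistency results for $I_n$ we take $p=p_n$ and any $r=r_n$ with $r_n\to\infty$ and $r_n/n\to0$.

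\section{Supervised and Unsupervised Classification}

Let $g:\mathcal H\to\{1,\dots,K\}$ be a nonconstant Borel rule. Let $g_n$ be its empirical version, which may depend on the sample. The criteria of \cite{FGS} are
$$h(I)=P\big(g(X)\ne g(Z(I))\big),\qquad h_n(I)=\frac1n\#\{j:g_n(X_j)\ne g_n(\hat X_j(I))\}.$$
Let $\Delta(x)$ be the distance from $x$ to the union of the boundaries of the classes of $g$. Then $\Delta$ is $1$-Lipschitz, and $g$ is constant on the open ball $B(x,\Delta(x))$. Put $\pi_n=n^{-1}\#\{j:g_n(X_j)\ne g(X_j)\}$.

\subsection{Consistency}

We use the following hypotheses.
\begin{itemize}
\item[\textbf{HU1.}] The laws of the $f_i(X)$ form a tight family. For each $\epsilon>0$ there is $L$ such that every $I\in\I$ admits an $L$-Lipschitz map $\varphi_I:\mathbb R^{\#I}\to\mathcal H$ with $E\|Z(I)-\varphi_I(\f(I))\|\le\epsilon$.
\item[\textbf{HU2.}] $\sup_{I\in\I}P(\Delta(Z(I))\le s)\to0$ as $s\downarrow0$.
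\item[\textbf{HG.}] Almost surely, $\pi_n\to0$ and every $x$ with $\Delta(x)>0$ has a neighborhood on which $g_n=g$ for all large $n$.
\end{itemize}

\begin{theo}\label{cons}
(a) Under \textbf{HU1}, \textbf{HU2} and \textbf{HG}, if $\log p_n=o(n)$ then
$$\max_{I\in\I(p_n)}|h_n(I)-h(I)|\to0\quad\text{and}\quad\Reg_{p_n}(I_n)\to0\qquad a.s.$$
If the nonzero regrets are bounded away from zero, as happens for fixed $p$, then almost surely $I_n$ is optimal for all large $n$.

(b) If $\limsup n^{-1}\log p_n>0$, there is a model with bounded $X$ that satisfies the three hypotheses and in which $\Reg_{p_n}(I_n)$ does not tend to zero in probability.
\end{theo}

\begin{remark}
For the nearest neighbor estimate, part (a) contains Theorem 1 of \cite{FGS}, and their assumption H1 on the consistency of that estimate is not needed. Indeed, \textbf{HU1} always holds for a finite dictionary, since Lipschitz maps are dense in $L^1$, and \textbf{HU2} is then their HC2.

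Their HC1 and HC3 (full support) imply \textbf{HG}. By HC1(a), $g_n=g$ eventually on each of a sequence of sets whose probabilities tend to one, so $\pi_n\to0$. By HC1(b) and HC3, the distances to the empirical boundaries converge to the population ones on a dense set. Being $1$-Lipschitz, they converge everywhere. Hence $g_n$ is eventually constant on $B(x,\Delta(x)/2)$. This ball has positive probability, so it meets one of the sets above, and the constant is $g(x)$.
\end{remark}

\begin{remark}
For an infinite example, take Brownian motion, the evaluations at a dense sequence of times, and a partition by a hyperplane not containing $0$. Each $\eta_I$ is a linear interpolation and is $1$-Lipschitz, which gives \textbf{HU1}. The signed distance from $Z(I)$ to the hyperplane is Gaussian with a fixed nonzero mean, which gives \textbf{HU2}.
\end{remark}

\subsection{The minimax rate}

Fix $\alpha>0$, $0<\beta\le1$ and $A\ge1$. Given the rule and the dictionary, let $\mathcal P(A)$ be the class of laws such that, for every $I\in\I(p)$:
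\begin{itemize}
\item[\textbf{HS1.}] $\f(I)\in[0,1]^{\#I}$ a.s., and $\|\eta_I(u)-\eta_I(u')\|\le A|u-u'|^\beta$ on the support of $\f(I)$.
\item[\textbf{HS2.}] $P(\Delta(Z(I))\le s)\le As^\alpha$ for all $s>0$.
\item[\textbf{HS3.}] $E\big(\exp(\|X-Z(I)\|^2/A^2)\mid\f(I)\big)\le2$ a.s.
\end{itemize}
No density is assumed. Let $\delta_n\ge0$ be any random variable such that $g_n(x)=g(x)$ whenever $\Delta(x)>\delta_n$ and $\|x-EX\|\le1+A\sqrt d$. If the rule is known, $g_n=g$, we have $\pi_n=0$ and may take $\delta_n=0$. Put $\kappa=2+\alpha+d/\beta$ and
$$\psi(n,p)=\min\Big\{1,\ \Big(\frac{\log p}n\Big)^{1/2}+\Big(\frac{\log p}n\Big)^{\alpha/(2+\alpha)}+n^{-\alpha/\kappa}\Big\}.$$

\begin{theo}\label{upper}
There is $C=C(d,\alpha,\beta,A)$ such that the following holds for every rule, every dictionary, every $p\ge2$ and every law in $\mathcal P(A)$. For $1\le r\le n$ and $y\ge1$, with probability at least $1-5p^de^{-y}$,
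\begin{equation}\label{dev}
\max_{I\in\I(p)}|h_n(I)-h(I)|\le\pi_n+C\Big\{\delta_n^\alpha+r^{-\alpha/2}+\Big(\frac rn\Big)^{\frac\alpha{\kappa-2}}+\Big(\frac yn\Big)^{\frac12}+\Big(\frac yn\Big)^{\frac\alpha{2+\alpha}}\Big\}.
\end{equation}
In particular, the choice $r=\lceil n^{2/\kappa}\rceil$, which does not depend on $p$, gives
$$E\,\Reg_p(I_n)\le C\{\psi(n,p)+E\pi_n+E\delta_n^\alpha\}.$$
\end{theo}

\begin{remark}
Take $g_n=g$ and this $r$. Suppose that all nonzero regrets are at least $\gamma\in[C'n^{-\alpha/\kappa},1]$, with $C'$ a large enough constant. By (\ref{dev}), $I_n$ fails to be optimal with probability at most $5p^d\exp(-cn\gamma^{\max\{2,1+2/\alpha\}})$, for a constant $c>0$.
\end{remark}

The negative results use one fixed dictionary: $f_i(x)$ is the average of $x$ over $(2^{-i-1},2^{-i}]$. Let $\phi_0,\phi_1,\dots$ be orthonormal functions supported in $[1/2,1]$. The \textit{linear rule} gives label $1$ if $\langle x,\phi_0\rangle>0$, and label $2$ otherwise.

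\begin{theo}\label{lower}
For this dictionary there are a two-class rule $g$ and positive constants $A_0,c,n_0$, all depending only on $d,\alpha,\beta$, such that for $A\ge A_0$, $n\ge n_0$ and $p\ge4d$,
$$\inf_{\hat I}\ \sup_{P\in\mathcal P(A)}E_P\,\Reg_p(\hat I)\ge c\,\psi(n,p).$$
The infimum is over all selectors, which may use $g$.
\end{theo}

Thus $\psi(n,p)$ is the exact order of the minimax regret in the worst case over known rules. The proof obtains the first two terms with the linear rule.

\subsection{The need for uniform regularity}

Keep the dictionary of local averages and take the linear rule. Let $\mathcal Q$ be the class of laws for which $\|X\|\le12$, all features lie in $[0,1]$, and for every $I\in\I$, $\Delta(Z(I))\ge1$ a.s.\ and $\eta_I$ is Lipschitz on the support of $\f(I)$. Every $\eta_I$ then satisfies the Besicovitch condition. With $g_n=g$, the only hypothesis of Theorem \ref{cons} that may fail is that $L$ be independent of $I$.

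\begin{theo}\label{imp}
Let $p_n\to\infty$ at any speed. For every sequence of selectors $\hat I_n\in\I(p_n)$ there is a fixed law $P\in\mathcal Q$ with
$$\limsup_{n\to\infty}P\big(\Reg_{p_n}(\hat I_n)\ge1/6\big)\ge1/2 .$$
\end{theo}

\section{Principal Components and the functional linear model}

The other three criteria of \cite{FGS} have the form
$$h(I)=E\|T(X-Z(I))\|^2,\qquad h_n(I)=\frac1n\sum_{j=1}^n\|T_n(X_j-\hat X_j(I))\|^2,$$
where $T$ and $T_n$ are bounded linear maps into a separable Hilbert space. For principal components $Tx$ is the vector of leading scores, and in regression it is the linear predictor. The map $T_n$ is an estimate of $T$. For these criteria the obstruction of Theorem \ref{imp} disappears, because smoothing bias can only increase $h_n$ asymptotically.

\begin{theo}\label{quad}
Take any infinite dictionary. Suppose that $E\|X\|^2<\infty$, $p_n\to\infty$ and $\log p_n=o(n)$. If $\|T_n-T\|\to0$ almost surely, or in probability, then $h(I_n)\to\inf_{I\in\I}h(I)$ in the same sense.
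\end{theo}

\section{Concluding Remarks}

Blinding remains consistent with a very large dictionary, and in classification no other method has a better worst-case rate. Our results keep $d$ fixed, and the optimal $r$ depends on $\alpha$ and $\beta$. The term $n^{-\alpha/\kappa}$ in Theorem \ref{lower} comes from a specially built rule that uses the infinite dimension of $\mathcal H$. We do not claim that this term is exact for the linear rule. Finally, if a heuristic search only minimizes $h_n$ approximately, its optimization error is added to the regret bound of Theorem \ref{upper}.

\section{Proofs}

\subsection{Three lemmas}

For a given $I$ and vectors $v_1,\dots,v_n$, write $(Wv)_j=(\#C_j)^{-1}\sum_{i\in C_j}v_i$. Put $\Lambda=1+7^d$. Part (a) of the first lemma is Stone's cone argument \cite{St}, adapted to ties.

\begin{lemma}\label{geo}
(a) For every $i$, $\sum_{j:i\in C_j}1/\#C_j\le\Lambda$. Hence $\sum_j\|(Wv)_j\|^q\le\Lambda\sum_i\|v_i\|^q$ for $q=1,2$.

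(b) If $Q$ is a union of $M$ sets of diameter at most $\rho$, then $\#\{j:U_j\in Q,\ R_j>\rho\}\le rM$.
\end{lemma}

\begin{proof}
(a) The indices $j$ with $U_j=U_i$ all belong to each other's sets $C_j$, so together they contribute at most $1$. Cover the unit sphere by at most $7^d$ sets of diameter at most $2/3$, and consider the cones they generate. If $a,b$ lie in one cone and $0<|a|\le|b|$, then $\langle a,b\rangle>|a||b|/2$, so $|a-b|<|b|$.

Among the $j$ with $i\in C_j$ and $U_j-U_i\neq0$ in a given cone, let $j^*$ maximize $|U_j-U_i|$. All these $j$ satisfy $|U_j-U_{j^*}|<|U_i-U_{j^*}|\le R_{j^*}$. There are therefore fewer than $r$ of them, and each cone contributes at most $1$. The second assertion follows by Jensen's inequality.

(b) If one of the $M$ sets contains a point $U_j$ with $R_j>\rho$, it contains fewer than $r$ sample points.
\end{proof}

The next lemma is the key to the upper bound. It counts large local errors with a deviation term that does not involve $r$. It uses two known inequalities for independent variables $e_i$. If the $e_i$ are centered and take values in a separable Hilbert space, then by Pinelis and Sakhanenko \cite{PS},
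\begin{equation}\label{ps}
E\cosh\Big(\lambda\Big\|\sum_ie_i\Big\|\Big)\le\prod_iE\big(e^{\lambda\|e_i\|}-\lambda\|e_i\|\big),\qquad\lambda>0.
\end{equation}
If $G_j\ge0$ is a function of $(e_i)_{i\in C_j}$, and the weights $w_j>0$ satisfy $\sum_{j:i\in C_j}w_j\le1$ for each $i$, then by Finner \cite{Fi},
\begin{equation}\label{fin}
E\prod_jG_j^{w_j}\le\prod_j(EG_j)^{w_j}.
\end{equation}
Tail bounds for sums with limited overlap were derived from inequalities of this type in \cite{PRW}; see also \cite{GLSS}.

\begin{lemma}\label{noise}
Fix $U_1,\dots,U_n$. Let $e_1,\dots,e_n$ be independent centered elements of a separable Hilbert space, with $E\exp(\|e_i\|^2/\sigma^2)\le2$. Let $J\subset\{1,\dots,n\}$, and let $s_j\ge s>0$ for $j\in J$. For $y>0$, with probability at least $1-e^{-y}$,
$$\#\{j\in J:\|(We)_j\|\ge s_j\}\le\frac{8\sigma^2}{s^2}\Big(\Lambda y+\frac2r\sum_{j\in J}e^{-rs_j^2/(8\sigma^2)}\Big).$$
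\end{lemma}

\begin{proof}
Each factor in (\ref{ps}) is at most $e^{\lambda^2\sigma^2}$. For $\lambda\sigma\le1$ this follows from $e^z-z\le e^{z^2}$ and Jensen's inequality. For $\lambda\sigma>1$ it follows from $\lambda z\le\lambda^2\sigma^2/2+z^2/(2\sigma^2)$ and $\sqrt2\le e^{1/2}$.

Let $k_j=\#C_j\ge r$, and let $\xi_j$ be the indicator of $\|(We)_j\|\ge s_j$. Markov's inequality with $\lambda=s_j/(2\sigma^2)$ gives $E\xi_j\le2e^{-k_js_j^2/(4\sigma^2)}$. With $\theta=s^2/(8\sigma^2)$ we obtain
$$Ee^{\theta k_j\xi_j}\le1+2e^{-rs_j^2/(8\sigma^2)}.$$
By Lemma \ref{geo}(a), we may apply (\ref{fin}) with $G_j=e^{\theta k_j\xi_j}$ and $w_j=1/(\Lambda k_j)$. Thus
$$E\exp\Big(\frac\theta\Lambda\sum_{j\in J}\xi_j\Big)\le\exp\Big(\frac2{\Lambda r}\sum_{j\in J}e^{-rs_j^2/(8\sigma^2)}\Big),$$
and Markov's inequality finishes the proof.
\end{proof}

When $\log p_n=o(n)$, the Borel--Cantelli lemma yields the following two facts, almost surely and uniformly over $I\in\I(p_n)$.
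\begin{itemize}
\item[(F1)] Averages of $n$ independent, centered, uniformly bounded real variables tend to zero. The same is true if independence and centering hold conditionally on $U_1,\dots,U_n$. This follows from Hoeffding's inequality and a union bound.
\item[(F2)] If, given $U_1,\dots,U_n$, the $e_j$ are independent, centered and uniformly bounded, then $n^{-1}\sum_j\|(We)_j\|^2\to0$. To see this, apply Lemma \ref{noise} with all $s_j=s$ and $y=d\log p_n+2\log n$, and then let $s\downarrow0$.
\end{itemize}

\begin{lemma}\label{unif}
Let $Y$ be an integrable function of $X$ with values in a separable Hilbert space. Suppose that \textbf{HU1} holds with $\mu=E(Y\mid\f(I))$ in place of $Z(I)$, and that $\log p_n=o(n)$. Then, for every $s>0$,
$$\max_{I\in\I(p_n)}\frac1n\#\{j:\|(WY)_j-\mu_j\|>5s\}\to0\quad a.s.,$$
where $Y_j$ and $\mu_j$ are the values at the $j$th observation.
\end{lemma}

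\begin{proof}
Given $\epsilon>0$, choose $B$ such that $Y'=Y1_{\{\|Y\|\le B\}}$ satisfies $E\|Y-Y'\|\le\epsilon$. Put $\mu'=E(Y'\mid\f(I))$. Let $\varphi$ be the projection of $\varphi_I(\f(I))$ onto the closed ball of radius $B$ about $0$. It is an $L$-Lipschitz function of $\f(I)$, with $E\|\mu'-\varphi\|\le2\epsilon$ and $E\|\mu-\varphi\|\le3\epsilon$. Write
$$WY-\mu=W(Y-Y')+W(Y'-\mu')+W(\mu'-\varphi)+(W\varphi-\varphi)+(\varphi-\mu).$$
For each term we bound the upper limit of the largest proportion, over $I$, of indices at which its norm exceeds $s$.

For the first term the bound is $\Lambda\epsilon/s$, by Lemma \ref{geo}(a) and the strong law, since $Y-Y'$ does not depend on $I$. For the second it is $0$, by (F2). For the third it is $2\Lambda\epsilon/s$, by Lemma \ref{geo}(a) and (F1).

The fourth term has norm at most $LR_j$. By tightness, $\f(I)$ lies in a cube of fixed size with probability at least $1-\epsilon$. Lemma \ref{geo}(b), (F1) and $r_n/n\to0$ then give the bound $\epsilon$. For the fifth, Markov's inequality and (F1), applied to indicators, give $3\epsilon/s$. Add the five bounds and let $\epsilon\downarrow0$.
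\end{proof}

\subsection{Upper bounds for classification}

\begin{proof}[Proof of Theorem \ref{cons}(a)]
Fix $\epsilon>0$. Choose finite rank orthogonal projections $\Pi_k$ with $E\|X-\Pi_kX\|\le\epsilon4^{-k}$ for $k\ge1$. The set
$$\mathcal K_0=\{z:\|z\|\le E\|X\|/\epsilon,\ \|z-\Pi_kz\|\le2^{-k}\text{ for all }k\}$$
is compact. The conditional Jensen inequality and Markov's inequality give $P(Z(I)\notin\mathcal K_0)\le2\epsilon$ for every $I$. By \textbf{HU2}, there is $s>0$ such that the compact set $\mathcal K=\mathcal K_0\cap\{\Delta\ge s\}$ satisfies $P(Z(I)\notin\mathcal K)\le3\epsilon$ for every $I$.

By \textbf{HG} and compactness, almost surely there is a rational $\rho\in(0,s)$ such that eventually $g_n=g$ on the closed $\rho$-neighborhood of $\mathcal K$. If $Z_j\in\mathcal K$ and $\|\hat X_j(I)-Z_j\|\le\rho$, we then have $g_n(\hat X_j(I))=g(Z_j)$. Put $h_n^*(I)=n^{-1}\#\{j:g(X_j)\ne g(Z_j)\}$. Clearly
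\begin{equation}\label{red}
|h_n(I)-h(I)|\le\pi_n+\frac1n\#\{j:g_n(\hat X_j(I))\ne g(Z_j)\}+|h_n^*(I)-h(I)|.
\end{equation}
Lemma \ref{unif} with $Y=X$ holds simultaneously for all rational thresholds. Together with (F1), it shows that the maximum of the right side over $\I(p_n)$ has upper limit at most $3\epsilon$. Let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Constants depend only on $d,\alpha,\beta,A$. Let
$$t=\max\{r^{-1/2},\ (r/n)^{1/(\kappa-2)},\ (y/n)^{1/(2+\alpha)}\}.$$
We may assume $t\le1$, since otherwise (\ref{dev}) is trivial. By definition,
\begin{equation}\label{tt}
rt^2\ge1,\qquad rt^{-d/\beta}\le nt^\alpha,\qquad y\le y/t^2\le nt^\alpha .
\end{equation}
Fix $I$ and put $\Delta_j=\min\{1,\Delta(Z_j)\}$. Since $A\ge1$, we still have $P(\Delta_j\le s)\le As^\alpha$.

\textit{Points near the boundary.} A binomial variable $N$ with mean at most $\nu$ satisfies
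\begin{equation}\label{bin}
P(N\ge3\nu)\le e^{(e-1)\nu-3\nu}\le e^{-\nu}.
\end{equation}
Apply this to $\#\{j:\Delta_j\le2^{k/\alpha}t\}$ with $\nu=A2^knt^\alpha\ge2^ky$, for $k\ge0$. Outside an event of probability at most $\sum_ke^{-2^ky}\le2e^{-y}$,
\begin{equation}\label{marg}
\#\{j:\Delta_j\le s\}\le6Ans^\alpha\qquad\text{for all }s\ge t.
\end{equation}

\textit{Bias.} By \textbf{HS1}, $\|(WZ)_j-Z_j\|\le AR_j^\beta$. Apply Lemma \ref{geo}(b) to the unit cube with $\rho=(t/(4A))^{1/\beta}$. By (\ref{tt}),
\begin{equation}\label{bias}
\#\{j:\|(WZ)_j-Z_j\|>t/4\}\le Crt^{-d/\beta}\le Cnt^\alpha .
\end{equation}

\textit{Noise.} Condition on $U_1,\dots,U_n$. Apply Lemma \ref{noise} with $e_j=X_j-Z_j$, $\sigma=A$, $J=\{j:\Delta_j>t\}$, $s_j=\Delta_j/4$ and $s=t/4$. Group the indices according to $kt<\Delta_j\le(k+1)t$. On the event (\ref{marg}), since $rt^2\ge1$,
$$\sum_{j\in J}e^{-r\Delta_j^2/(128A^2)}\le6Ant^\alpha\sum_{k\ge1}(k+1)^\alpha e^{-k^2/(128A^2)}\le Cnt^\alpha .$$
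Hence, outside a further event of probability at most $e^{-y}$,
\begin{equation}\label{var}
\#\{j\in J:\|(We)_j\|\ge\Delta_j/4\}\le C\Big(\frac y{t^2}+\frac{nt^\alpha}{rt^2}\Big)\le Cnt^\alpha .
\end{equation}

\textit{Conclusion.} Take $j$ with $\Delta_j>\max\{t,2\delta_n\}$ that is counted in neither (\ref{bias}) nor (\ref{var}). Then $\|\hat X_j(I)-Z_j\|<\Delta_j/2$. It follows that $g(\hat X_j(I))=g(Z_j)$ and $\Delta(\hat X_j(I))>\delta_n$. Also $\|Z_j-EX\|\le A\sqrt d$ by \textbf{HS1}, so $\|\hat X_j(I)-EX\|\le1+A\sqrt d$. Therefore $g_n(\hat X_j(I))=g(Z_j)$.

Since (\ref{marg}) holds for all $s\ge t$ at once, it applies to the random value $\max\{t,2\delta_n\}$. The middle term of (\ref{red}) is thus at most $C(t^\alpha+\delta_n^\alpha)$. By Hoeffding's inequality, the last term is at most $\sqrt{y/(2n)}$ outside an event of probability $2e^{-y}$. A union bound over $I$ proves (\ref{dev}).

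For $r=\lceil n^{2/\kappa}\rceil$, both terms containing $r$ are at most $Cn^{-\alpha/\kappa}$. Setting $y=d\log p+z$ and integrating over $z\ge1$ gives the bound in expectation.
\end{proof}

\subsection{Lower bounds for classification}

Let $\chi_i$ be the indicator of $(2^{-i-1},2^{-i}]$. All our models have the form
$$X=\sum_{i\ge1}F_i\chi_i+V,\qquad F_i\in[0,1],\qquad V\in\operatorname{span}\{\phi_0,\phi_1,\dots\}.$$
Thus $f_i(X)=F_i$ and $\|X\|\le1+\|V\|$. In each model the rule depends only on the restriction of the curve to $[1/2,1]$. Hence $g(Z(I))$ and $\Delta(Z(I))$ are determined by $E(V\mid\f(I))$.

In Models 1--3 we have $\|X\|\le3$, which gives \textbf{HS3} for $A\ge12$. In Models 1 and 2 the features are binary, so \textbf{HS1} and \textbf{HU1} are immediate.

\medskip\noindent\textbf{Model 1.} Use the linear rule. Let $Y,B_1,B_2,\dots$ be independent Bernoulli variables with means $1/4,q_1,q_2,\dots$. Put $F_i=YB_i$ and $V=(2Y-1)\phi_0$. The conditional mean of $2Y-1$ equals $1$ when $\f(I)\ne0$, and is at most $-1/2$ when $\f(I)=0$. So $\Delta(Z(I))\ge1/2$, which gives \textbf{HU2}, and \textbf{HS2} for $A\ge2^\alpha$. Moreover,
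\begin{equation}\label{m1}
h(I)=\frac14\prod_{i\in I}(1-q_i).
\end{equation}

\begin{proof}[Proof of Theorem \ref{cons}(b)]
Work along a subsequence with $p_n\ge e^{cn}$, where $c>0$. In Model 1 take $g_n=g$, $q_i=q=e^{-c/2}$ for $i>d$, and $q_i=(1+q)/2$ for $i\le d$. By (\ref{m1}), the regret of every set other than $I^*=\{1,\dots,d\}$ is bounded below by a positive constant. By part (a) for the first $d$ features, $h_n(I^*)\to h(I^*)>0$.

With probability $1-(1-q^n)^{p_n-d}\to1$, some $i\in(d,p_n]$ has $B_i=1$ in all $n$ observations. Then $F_i=Y$ throughout the sample. With probability tending to one, both values of $Y$ occur at least $r_n$ times, and in that case $h_n(\{i\})=0$. Hence $P(I_n=I^*)\to0$.
\end{proof}

For the last term of $\psi$ we need two priors that have the same low order moments and well separated supports. Moment matching is a classical device for nonsmooth functionals \cite{LNS}. We obtain the separation by using two cosets of a code, in the spirit of Wyner \cite{Wy}. The next lemma is the Gilbert--Varshamov argument. Regard $\{\pm1\}^D$ as a group under coordinatewise multiplication, and write $\omega^J=\prod_{l\in J}\omega_l$.

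\begin{lemma}\label{code}
For even $D\ge40$ there are nonempty sets $\Omega_1,\Omega_2\subset\{\pm1\}^D$, each closed under negation, at Hamming distance greater than $D/10$ from each other, such that $\omega^J$ has mean zero on each of them whenever $1\le\#J\le D/10$.
\end{lemma}

\begin{proof}
By the entropy bound, at most $2^{0.47D}$ sets $J$ have $\#J\le D/10$. Let $\Omega_1$ be generated by $(-1,\dots,-1)$ and $D/2$ independent uniform elements. For nonempty $J$, the character $\omega^J$ is trivial on $\Omega_1$ with probability at most $2^{-D/2}$. So for some choice, all characters with $1\le\#J\le D/10$ are nontrivial on $\Omega_1$. They then have mean zero on every coset. Since $2^{D/2+1}2^{0.47D}<2^D$, some $a$ is at distance greater than $D/10$ from $\Omega_1$. Take $\Omega_2=a\Omega_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We prove the three terms separately and then combine the rules. Write KL for Kullback--Leibler divergence, and put $\ell=\min\{1,n^{-1}\log(p/d)\}$. Since $p\ge4d$, $\ell$ is at least a constant times $\min\{1,n^{-1}\log p\}$.

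We use Fano's argument in the following form. If $\mathrm{KL}(P_i,P_0)\le\ell/4$ for $1\le i\le p$, then every selector satisfies
\begin{equation}\label{fano}
\max_{1\le i\le p}P_i^n(i\notin\hat I)\ge1/4 .
\end{equation}
Indeed, let $a=p^{-1}\sum_iP_i^n(i\in\hat I)$, and note that $p^{-1}\sum_iP_0^n(i\in\hat I)\le d/p$. Convexity and data processing give $a\log(p/d)-\log2\le\frac14\log(p/d)$. Hence $a\le3/4$. Below we bound divergences between two-point laws by $\chi^2$ divergences.

\medskip\noindent\textit{First term.} In Model 1 let $P_0$ have all its $q$'s equal to $1/2$. Obtain $P_i$ by raising $q_i$ to $(1+\sqrt\ell)/2$. The variable $B_i$ matters only when $Y=1$, so $\mathrm{KL}(P_i,P_0)\le\ell/4$. By (\ref{m1}), under $P_i$ every set omitting $i$ has regret at least $2^{-d-2}\sqrt\ell$. Now apply (\ref{fano}).

\medskip\noindent\textit{Second term} (\textbf{Model 2}). Use the linear rule, and put $t=\ell^{1/(2+\alpha)}$ and $w=t^\alpha/4$. Take $Y$, $B_i$ and $F_i$ as in Model 1, with all $q_i=w$. Let $V=S\phi_0$, where $S=-1$ if $Y=0$ and $S\in\{1,-2\}$ if $Y=1$. Given $Y=1$ and all the $B$'s, let $S$ have mean $-t$ under $P_0$ and mean $t(2B_i-1)$ under $P_i$. Mean $\pm t$ corresponds to probability $(2\pm t)/3$ of the value $1$. Therefore
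$$\mathrm{KL}(P_i,P_0)\le\frac w4\cdot\frac{4t^2}{(2-t)(1+t)}\le\frac{wt^2}2=\frac\ell8 .$$

Under $P_i$, the conditional mean of $S$ is at most $-1/2$ on $\{\f(I)=0\}$. The event $\{\f(I)\ne0\}$ has probability at most $dt^\alpha$. On it, the conditional mean is $t(2w-1)\le-t/2$ if $i\notin I$, and $t(2F_i-1)$ if $i\in I$. So \textbf{HS2} holds for $A\ge2^\alpha d$.

The blinded label is $1$ exactly when $i\in I$ and $F_i=1$. A set omitting $i$ therefore has regret
$$\frac w4\Big(\frac{2+t}3-\frac{1-t}3\Big)\ge\frac{t^\alpha}{48}=\frac{\ell^{\alpha/(2+\alpha)}}{48}.$$
Apply (\ref{fano}) again.

\medskip\noindent\textit{Third term} (\textbf{Model 3}). Now put
$$t=(2^{-44}/n)^{1/\kappa},\qquad m=\lceil t^{-1/\beta}\rceil,\qquad w=t^\alpha/4,\qquad\nu=2^{-44}t^{-2}.$$
Choose $n_0\ge1$ so that $t\le1/2$ and $2m^de^{-\nu}\le1/4$ for $n\ge n_0$. Choose an even $D\ge40$ with $2m^d2^{-D}\le1/4$, and take $\Omega_1,\Omega_2$ from Lemma \ref{code}. For $s\in\{\pm1\}^D$ let $v(s)=D^{-1/2}\sum_{l=1}^Ds_l\phi_l$, a unit vector. The rule $g^{(n)}$ gives label $1$ when the restriction of the curve to $[1/2,1]$ is within distance $t/4$ of
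$$\mathcal S=v(\{\pm1\}^D)\cup t\,v(\Omega_1),$$
and label $2$ otherwise.

Let $Y\in\{0,1,2\}$ with $P(Y=1)=P(Y=2)=w$. Independently, let $(N,\varepsilon)$ be uniform on $\{1,\dots,m\}^d\times\{\pm1\}^d$. Fix a bijection $\iota$ from $\{1,\dots,m\}\times\{\pm1\}$ onto $\{\frac12+\frac k{4m}:1\le k\le2m\}$. Put $J_1=\{1,\dots,d\}$ and $J_2=\{d+1,\dots,2d\}$. The parameter consists of one vector $\omega_{b,z}\in\Omega_1\cup\Omega_2$ for each \textit{cell} $(b,z)\in\{1,2\}\times\{1,\dots,m\}^d$. The curve is defined as follows.
\begin{itemize}
\item If $Y=0$, all features vanish and $V=\phi_0$.
\item If $Y=b\ne0$, then $\f(J_b)=(\iota(N_k,\varepsilon_k))_{k\le d}$, the other features vanish, and $V=\varepsilon_1\cdots\varepsilon_d\,v(S)$. Given $(Y,N,\varepsilon)$, the vector $S\in\{\pm1\}^D$ has independent coordinates and mean $t\omega_{b,N}$.
\end{itemize}

We first check that these laws belong to $\mathcal P(A_0)$. The event $\{\f(I)=0\}$ is determined by $Y$, and $E(V\mid Y=b)=0$ for $b\ne0$. So on this event $E(V\mid\f(I))=\lambda\phi_0$ with $\lambda\ge1/2$. There the blinded label is $2$ and $\Delta\ge1/4$.

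A nonzero value of $\f(I)$ identifies $Y=b$. If $I\ne J_b$, at least one sign $\varepsilon_k$ is unobserved, and the conditional mean of $V$ is $0$. If $I=J_b$, it is $\pm t\,v(\omega_{b,N})$. The origin and the set $t\,v(\Omega_2)$ are at distance at least $t/2$ from $\mathcal S$, because $2/\sqrt{10}>1/2$ and $1-t\ge t$. Hence $\Delta\ge t/4$ in all these cases. Since $P(\f(I)\ne0)\le t^\alpha$, \textbf{HS2} holds for $A\ge4^\alpha$.

For \textbf{HS1}, two values of $\f(I)$ with different patterns of zeros are at distance at least $1/2$, and the boundedness of $X$ suffices. Two distinct values $u,u'$ with the same pattern satisfy $|u-u'|\ge1/(4m)\ge t^{1/\beta}/8$. The unobserved features have the same conditional means at $u$ and $u'$, so
$$\|\eta_I(u)-\eta_I(u')\|\le|u-u'|+2t\le(\sqrt d+16)|u-u'|^\beta .$$

Define two priors, indexed by $b=1,2$. Under prior $b$ all the parameter vectors are independent, the $\omega_{b,z}$ being uniform on $\Omega_1$ and the $\omega_{3-b,z}$ uniform on $\Omega_2$. The label of $X$ is $1$ exactly when $Y\ne0$. Under any law drawn from prior $b$, the blinded label is $1$ exactly when $I=J_b$ and $Y=b$. Thus $h(J_b)=w$, and $h(I)=2w$ for every other $I$.

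We next bound the total variation distance between the two mixture laws of the sample. Reveal $(Y,N,\varepsilon)$ for every observation; their law does not depend on the parameter. The number of observations in a cell is binomial with mean $nw/m^d\le nt^{\kappa-2}=\nu$. By (\ref{bin}), with probability at least $3/4$ every cell has at most $3\nu$ observations. Given the revealed variables, the cells are independent under both mixtures.

Consider a cell with $k\le3\nu$ observations. Let $Q_\pm$ be the law of $k$ independent signs with mean $\pm t$, and let $\tau$ be the total variation distance between $Q_+$ and $Q_-$. By Pinsker's inequality,
$$\tau^2\le\frac{kt}2\log\frac{1+t}{1-t}\le\frac{3kt^2}2\le2^{-40}.$$
Write $Q_\pm=\bar Q\pm H$, where $\bar Q$ is a probability and $\|H\|_1=\tau$. Given $\omega$, the law of the $k$ vectors $S$, arranged by coordinate, is
$$\bigotimes_{l=1}^D(\bar Q+\omega_lH)=\sum_{J\subset\{1,\dots,D\}}\omega^J\,H^{\otimes J}\otimes\bar Q^{\otimes J^c}.$$
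When we average over $\Omega_1$ or over $\Omega_2$, the terms with $\#J\le D/10$ agree. The distance between the two averages is therefore at most
$$\sum_{\#J>D/10}\tau^{\#J}\le2^D(2^{-20})^{D/10}=2^{-D}.$$
Summing over cells, the two mixtures are at distance at most $1/4+2m^d2^{-D}\le1/2$. So for one of the two values of $b$, the event $\hat I\ne J_b$ has probability at least $1/4$ under mixture $b$. The expected regret under some law is then at least $w/4$, which is a constant times $n^{-\alpha/\kappa}$.

\medskip\noindent\textit{A single rule.} Let $g^{(0)}$ be the linear rule. For $k=0$ and $k\ge n_0$, set $g(x)=g^{(k)}(x-10k\phi_0)$ on the open ball $B(10k\phi_0,5)$. These balls are disjoint, and we set $g=2$ elsewhere. Translate each model built for $g^{(k)}$ by $10k\phi_0$. Since $\|X\|\le3$ before translation, the features and $h$ are unchanged. The new value of $\Delta(Z(I))$ is at least the minimum of $2$ and the old value. So \textbf{HS1}--\textbf{HS3} persist, and all three lower bounds hold for $g$. Their maximum is at least $c\,\psi(n,p)$.
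\end{proof}

The next proof hides structure at ever finer scales, as in the slow convergence arguments of \cite{ADG}. Here the hidden structure makes a feature more informative and yet worse for $h$.

\begin{proof}[Proof of Theorem \ref{imp}]
Let $V=S\phi_0$, where $(Y,S)$ is a uniformly chosen entry of the list
$$(0,-1),\quad(1,11),\quad(2,1),\quad(2,1),\quad(2,1),\quad(2,-7).$$
Let $F_1=0$. Given $(Y,S)$, the features $F_i$, $i\ge2$, are independent, and they vanish if $Y=0$. Each is of one of two types. A \textit{plain} feature is uniform on $[1/2,1]$ when $Y\ne0$. A \textit{revealing} feature is uniform on a finite subset of $[1/2,1]$ when $Y=1$, and on a disjoint finite subset when $Y=2$. There are three cases:
\begin{center}
\begin{tabular}{lccc}
\hline
$I$ & information in $\f(I)$ & conditional means of $S$ & $h(I)$\\
\hline
$\{1\}$ & none & $1$ & $2/6$\\
not $\{1\}$, no revealing feature & whether $Y=0$ & $-1,\ 7/5$ & $1/6$\\
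contains a revealing feature & $Y$ & $-1,\ 11,\ -1$ & $3/6$\\
\hline
\end{tabular}
\end{center}
The support of $\f(I)$ is a union of at most three disjoint compact sets. On each of them, $\eta_I(u)$ equals $\sum_{i\in I}u_i\chi_i$ plus a constant. Hence all these laws belong to $\mathcal Q$.

Suppose that the upper limit in the theorem is below $1/2$ for every law in $\mathcal Q$. We choose integers $m_2,m_3,\dots$ recursively. Under prior $k$, for $1\le k\le\infty$, the features with $2\le i\le k$ are revealing and those with $i>k$ are plain. The two sets of a revealing feature $i$ consist of $m_i$ points each. All these points are independent and uniform on $[1/2,1]$. Let $\bar P_k$ be the resulting mixture law of the data.

For finite $k$, the set $\{1\}$ has regret $1/6$ as soon as $p_n>k$. The reverse Fatou lemma gives $\limsup_n\bar P_k(\hat I_n=\{1\})<1/2$. Given $m_2,\dots,m_k$, we can therefore choose $n_k$, larger than the previous ones, with $\bar P_k(\hat I_{n_k}\ne\{1\})\ge1/2$. Set $m_{k+1}=2^kn_k^2$.

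For a revealing feature $i$, each observation with $Y\neq0$ picks one of $m_i$ points. With probability at least $1-n^2/m_i$, no point is picked twice in $n$ observations. Given such picks, the values obtained are independent and uniform under the mixture, exactly as for a plain feature. Couple the features $i>k$ in this way. The laws of $n_k$ observations under $\bar P_k$ and $\bar P_\infty$ are then at total variation distance at most $\sum_{i>k}n_k^2/m_i\le2^{1-k}$. Therefore
$$\limsup_n\bar P_\infty(\hat I_n\ne\{1\})\ge1/2 .$$
Under prior $\infty$, however, every $I\ne\{1\}$ has regret $1/6$. By our supposition and the reverse Fatou lemma, this upper limit is below $1/2$, a contradiction.
\end{proof}

\subsection{Quadratic criteria}

\begin{proof}[Proof of Theorem \ref{quad}]
Write $\|v\|_n^2=n^{-1}\sum_j\|v_j\|^2$. Given $\epsilon>0$, let $Y$ be a bounded truncation of $TX$ with $E\|Y-TX\|^2\le\epsilon^2$. Put
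$$\mu=E(Y\mid\f(I)),\qquad\tilde h(I)=E\|Y-\mu\|^2,\qquad\tilde h_n(I)=\|Y-WY\|_n^2,$$
and $\zeta_n=\|T_n-T\|\,\|X\|_n$. Subtracting a conditional expectation is a contraction in $L^2$, and $\|Wv\|_n\le\sqrt\Lambda\|v\|_n$ by Lemma \ref{geo}(a). So, almost surely and uniformly in $I$,
\begin{equation}\label{trunc}
|\tilde h^{1/2}-h^{1/2}|\le\epsilon,\qquad|\tilde h_n^{1/2}-h_n^{1/2}|\le(1+\sqrt\Lambda)(\epsilon+\zeta_n)+o(1).
\end{equation}

Write $Y-WY=e+b-We$, where $e=Y-\mu$ and $b=\mu-W\mu$. These vectors are uniformly bounded, and $b$ is a function of $U_1,\dots,U_n$. By (F1) and (F2), the quantities $\|e\|_n^2-\tilde h(I)$, $n^{-1}\sum_j\langle e_j,b_j\rangle$ and $\|We\|_n$ tend to zero almost surely, uniformly over $\I(p_n)$. Hence, uniformly,
$$\tilde h_n(I)=\tilde h(I)+\|b\|_n^2+o(1)\ge\tilde h(I)-o(1).$$

Now fix $I\in\I$. Lemma \ref{unif}, applied to the finite dictionary indexed by $I$, and the boundedness of $Y$ give $\|WY-\mu\|_n\to0$. Since $b=\mu-WY+We$, we get $\|b\|_n\to0$, so $\tilde h_n(I)\to\tilde h(I)$. For large $n$ we have $h_n(I_n)\le h_n(I)$. Combining these facts with (\ref{trunc}),
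$$h(I_n)^{1/2}\le h(I)^{1/2}+2\epsilon+2(1+\sqrt\Lambda)(\epsilon+\zeta_n)+o(1)\quad a.s.$$
Here $I$ and $\epsilon$ are arbitrary, and $\zeta_n\to0$ in the same sense as $\|T_n-T\|$. This proves the theorem.
\end{proof}

\end{document}
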